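# ALMOST LINEAR-TIME ESTIMATION OF FIR SYSTEMS WITH A FIXED NUMBER OF ACTIVE TAPS AND ARBITRARY INPUT SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echo paths are modeled by long finite impulse response (FIR) filters with few active taps. Exhaustive search over the tap positions predicts the output well whatever the input spectrum. We show that, for any fixed number of active taps, almost the same accuracy is attainable in almost linear time. Given $N$ pre- and post-windowed or periodic data in white Gaussian noise of variance $\sigma^2$, and any fixed $\varepsilon>0$, a randomized algorithm attains mean square output error $\sigma^2D^\varepsilon/N$ with high probability, using $O(ND^\varepsilon)$ operations on average. Here $D$ is any sufficiently large known bound on $N$ and on the signal-to-noise ratio. Nothing is assumed about the input spectrum or the spacing of the taps. The proof rests on a new low-rank theorem for submatrices of the Fourier matrix. The constants are very large, and the estimated filter is not itself sparse.

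## 1. INTRODUCTION

The system studied here is

$$y(t)=\varphi(t)^T\theta+e(t)=\sum_{i=1}^n\theta(k_i)u(t-k_i)+e(t),\qquad t=0,\dots,N-1. \tag{1}$$

The input $u$ is known, $e$ is white Gaussian noise with variance $\sigma^2$, and the positions $k_i\in\{0,\dots,d-1\}$ are unknown. The length $d$ is large and $n$ is a constant. An estimate is judged by the power of the echo that it leaves uncancelled,

$$\mathcal E(\hat\theta)=\frac1N\sum_{t=0}^{N-1}\big(\varphi(t)^T(\hat\theta-\theta)\big)^2. \tag{2}$$

There are two classical approaches.

1. *Exhaustive search.* Least squares over all sets of $n$ taps gives $\mathcal E=O(\sigma^2n\log d/N)$ for every input (Raskutti *et al.* 2011). It examines of the order of $d^n$ structures.

2. *Correlation tests.* Gustafsson (1997) proposed replacing the search by a threshold on the input-output cross-correlation, accepting slower convergence in return for the complexity of one LMS filter. His consistency proof uses whiteness of the input, in its equation (29), and some such condition is needed. If $u(t)=v(t)+v(t-1)$ with $v$ white and one tap is active, the estimates of its two neighbours tend to half its value, and both are retained.

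Speech, sonar pulses and seismic wavelets are far from white. We ask whether the accuracy of the first approach can be combined with the cost of the second for all input spectra.

Earlier results restrict the input or the taps. The Lasso attains the rate of exhaustive search under a restricted eigenvalue condition (Bickel *et al.* 2009), which white random inputs satisfy (Haupt *et al.* 2010). Without such a condition, its general guarantee decays as $N^{-1/2}$. Sparse Fourier interpolation needs no separation of the taps (Chen *et al.* 2016, Cai *et al.* 2026), but corresponds to a spectrum that is flat on one interval. Kelner *et al.* (2021, 2023) treat covariances with small treewidth or few outlying eigenvalues. For arbitrary covariances, their running time has exponent $n-\Omega(1/n)$. Chandrasekaran *et al.* (2025) treat arbitrary regressors with randomly placed active parameters, at rate $N^{-1/2}$. For worst-case positions, they state as open whether $o(d)$ data and $d^{o(n)}$ operations can suffice.

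We show that the shift structure of (1) is enough to remove $n$ from the exponent. The loss in accuracy is a factor $d^{o(1)}$ when $N$ and the signal-to-noise ratio are polynomial in $d$. We also answer the question of Chandrasekaran *et al.* affirmatively for fixed $n$, polynomial signal-to-noise ratio, and Gaussian regressors with a known stationary spectrum on a frequency grid of polynomial size. The results concern (2), since for an arbitrary input the positions need not be identifiable.

The tools come from additive combinatorics. The closest result is that of Hosseini and Lovett (2015), who build on Bourgain (2005). They show that, after passing to a large subset, the large Fourier coefficients of a set are indexed by a set with a small sumset. We follow their strategy of passing to subsets and lowering a threshold. Our conclusion is different: the corresponding exponentials have low numerical rank, at any fixed polynomial precision.

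## 2. NOTATION

We work in the frequency domain. Let $\Omega$ be a finite set of bins, where bin $s$ has a frequency index $\omega_s\in\mathbb Z_M$. Repeated indices are allowed. A delay $k\in\mathbb Z_M$ has the response

$$\chi_k(s)=\exp(-2\pi\mathrm i\,k\omega_s/M).$$

Vectors are multiplied pointwise, so $\chi_k\chi_l=\chi_{k+l}$. The data are

$$Y=X+w+\xi,\qquad X=\sum_{i=1}^n(\Phi c_i)\chi_{k_i}. \tag{3}$$

The known matrix $\Phi$ has $r$ columns, and its rows have norm at most one. The vectors $c_i\in\mathbb C^r$ are unknown. For (1), $\Phi$ is the normalized transform of the input and $r=1$. The disturbance $w$ is any vector with $\|w\|\le\sigma$. The noise satisfies

$$\Pr(|\langle\xi,v\rangle|>t\sigma)\le4e^{-t^2/4}\qquad(t>0) \tag{4}$$

for each fixed $v$ with $\|v\|\le1$. This holds for any linear contraction of white Gaussian noise of variance at most $\sigma^2$. We assume knowledge of a number

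$$D\ge\max\Big(|\Omega|,\ M,\ \sum_i\|c_i\|/\sigma\Big). \tag{5}$$

"Large $D$" means larger than a threshold depending only on the fixed parameters $n,\varepsilon,\eta,C$ introduced below. Constants in $O(\cdot)$ may depend on the same parameters.

On a set $S\subset\Omega$, norms and inner products are those of $\mathbb C^S$, and $E_S$ is the average over $S$. The delays that $S$ resolves poorly from zero are

$$\Gamma(S,\rho)=\{k\in\mathbb Z_M:\ |E_S\chi_k|\ge\rho\},\qquad 0<\rho\le1.$$

This set is symmetric and contains $0$.

Let $\Phi_S$ consist of the rows in $S$, and let $\Pi$ be the orthogonal projection on its range. Fix $C\ge1$ and put $\lambda=D^{-2C}$. Factor $\Phi_S^*\Phi_S+\lambda I=Q^*Q$, and let $\psi_1,\dots,\psi_r$ be the columns of $\Phi_SQ^{-1}$. Then $\|\psi_a\|\le1$, and

$$\Phi_Sc=\sum_ab_a\psi_a\quad\text{with}\quad\sum_a|b_a|^2=\|\Phi_Sc\|^2+\lambda\|c\|^2. \tag{6}$$

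The leverage of bin $s$ is $\ell(s)=\sum_a|\psi_a(s)|^2$. We call $S$ *flat* if

$$\ell(s)\le F/|S|\ \text{ on }S,\qquad F=12r^2\Lambda,\quad\Lambda=\log(1+D/\lambda). \tag{7}$$

For sets of delays, $A\pm B$ is the set of sums or differences, and $jA$ is the $j$-fold sum.

## 3. OUTLINE AND SUMMARY

Let $N\ge d$, and let the input be either $N$-periodic or zero outside $0\le t\le N-d$ (pre- and post-windowing). Let $D\ge\max(N,\|u\|\|\theta\|_1/\sigma)$, where $\|u\|^2=\sum_{t=0}^{N-1}u(t)^2$.

**Main result:** For fixed $n$ and $\varepsilon$ and large $D$, with probability at least $1-D^{-2}$,

$$\mathcal E(\hat\theta)\le\frac{\sigma^2D^{\varepsilon}}N,\qquad\text{at an expected cost of }O(D^\varepsilon)\text{ operations per sample.} \tag{8}$$

For comparison, full least squares has error of order $\sigma^2d/N$, and an LMS filter uses $O(d)$ operations per sample.

The method maintains a partition of $\Omega$, with a separate matrix $\Phi$ on each part. It runs for $n$ rounds. In a round, every part is treated as follows.

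**Step 1 (split):** Split the part into flat *bands* by Theorem 1, which also supplies a threshold $\rho$. Bands need not be intervals. Each band $S$ comes with a small set $B$ of delays whose responses nearly span those of $\Gamma=\Gamma(S,\rho)$.

**Step 2 (correlate):** On each band, let $f$ run through the residual $(I-\Pi)Y$ and an orthonormal basis of the range of $\Phi_S$. For each $f$ and each $a$, form a list of peaks of

$$k\mapsto|\langle f,\psi_a\chi_k\rangle|. \tag{9}$$

To do so, pick a maximizer $z$ among the remaining delays and discard $z+\Gamma$. Continue until $\lceil1/\rho\rceil$ peaks are picked or no delay remains. Let $Z$ consist of $0$ and the peaks from all lists.

**Step 3 (extend):** Compute an orthonormal basis of $\mathcal W=\operatorname{span}\{\chi_k:k\in Z+B\}\subset\mathbb C^S$. The new $\Phi$ on $S$ has as columns all products of an old column and a basis vector. Its rows again have norm at most one.

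After the last round, $\hat X=\Pi Y$ on each band.

Step 2 is a correlation test, with excluded neighbourhoods as in Fannjiang and Liao (2012). We will see that a round locates an echo, merges two echoes, or leaves only echoes that are negligible. The idea of making progress on one term per round also appears in the iterative peeling of Kelner *et al.* (2023). The difficulty here is that $\Gamma$ may contain a power of $M$ delays, far too many to use as regressors. Step 1 removes this difficulty.

## 4. PROOF OF THE ERROR BOUND

The analysis consists of three theorems:

- Every set of bins splits into few bands on which the poorly resolved delays have low rank.
- A round reduces the number of unknown delays by one.
- After $n$ rounds, least squares has small error.

The first theorem is the main step.

**Theorem 1.** For $0<\eta\le1$ and $C\ge1$ there is $\delta=\delta(\eta,C)\in(0,\eta/2]$ such that the following holds for large $D\ge\max(|\Omega|,M)$, with $\rho=D^{-\delta}$. For any $\Phi$ with rows of norm at most one, every nonempty subset of $\Omega$ can be partitioned into at most $D^\eta$ flat bands. Each band $S$ has a set $B\ni0$ of at most $D^\eta$ delays such that, in $\mathbb C^S$,

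$$\operatorname{dist}\big(\chi_k,\ \operatorname{span}\{\chi_b:b\in B\}\big)\le D^{-C}\qquad\text{for all }k\in\Gamma(S,\rho). \tag{10}$$

*Proof:* We use Lemmas 2–4 below. Put

$$\gamma=\frac\eta6,\qquad T=\Big\lceil\frac{4(C+2)}\gamma\Big\rceil,\qquad J=\Big\lceil\frac{19(T+1)}\gamma\Big\rceil,\qquad t_*=\Big\lfloor\frac2\gamma\Big\rfloor,$$

$$K=D^{19/J},\qquad\delta=J^{-1}(7\cdot3^J)^{-t_*-1},\qquad\beta_t=\rho^{(7\cdot3^J)^t}.$$

Then $K^{T+1}\le D^\gamma$, and $D^{-1/J}\le\beta_t\le\rho\le\frac12$ for $0\le t\le t_*+1$.

It suffices to find, in any nonempty set, one band containing at least a fraction $D^{-\gamma}$ of it. Repeated removal then gives at most $1+D^\gamma\log D\le D^\eta$ bands.

*Part 1: Finding the band.* We construct flat sets $S_t$, sets of delays $H_t$, and filters

$$g_t=\frac1{|H_t|}\sum_{h\in H_t}a_h\chi_h,\qquad|a_h|=1,$$

such that

$$|H_t-H_t|\le K|H_t|,\qquad|H_t|\ge D^{t\gamma/2},\qquad|g_t|\ge\beta_t\ \text{ on }S_t. \tag{11}$$

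Obtain $S_0$ from the given set by Lemma 2, and take $H_0=\{0\}$ and $g_0=1$. Stop at stage $t$ if

$$|\Gamma(S_t,\beta_t^7)|\le D^\gamma|H_t|. \tag{12}$$

Otherwise put $\rho_j=\beta_t^{7\cdot3^j}$ and $\Gamma_j=\Gamma(S_t,\rho_j)$ for $0\le j\le J$. These sets increase with $j$ and have between $1$ and $D$ elements. Hence $|\Gamma_{j+1}|\le D^{1/J}|\Gamma_j|$ for some $j<J$.

We have $\rho_j^2/2\ge\rho_{j+1}\ge D^{-1/J}$. By Lemma 3, at least a fraction $D^{-1/J}$ of the pairs from $\Gamma_j$ have their difference in $\Gamma_{j+1}$. By the Cauchy–Schwarz inequality, $\Gamma_j$ therefore satisfies the hypothesis of Lemma 4 with $K_0=D^{3/J}$. That lemma gives $H_{t+1}\subset\Gamma_j$ with

$$|H_{t+1}|\ge\frac{|\Gamma_j|}{3K_0}\ge D^{\gamma/2}|H_t|,\qquad\frac{|H_{t+1}-H_{t+1}|}{|H_{t+1}|}\le2^{14}K_0^6\le K.$$

Choose the phases so that $a_hE_{S_t}\chi_h\ge\rho_j$ for $h\in H_{t+1}$. Then $E_{S_t}g_{t+1}\ge\rho_j$ and $|g_{t+1}|\le1$. Thus $|g_{t+1}|\ge\rho_j/2\ge\beta_{t+1}$ on at least a fraction $\rho_j/2$ of $S_t$. Apply Lemma 2 to this subset to get $S_{t+1}$. Now (11) holds at stage $t+1$, and $|S_{t+1}|\ge D^{-2/J}|S_t|$.

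Since $|H_t|\le D$, the construction stops at some $t\le t_*$. The fraction retained is at least $D^{-2(t_*+1)/J}\ge D^{-\gamma}$. Write $S,H,g,\beta$ for the final objects, and $\Gamma=\Gamma(S,\rho)$.

*Part 2: Few translates of $H-H$ cover $\Gamma$.* Take a maximal $V\subset\Gamma$ for which the sets $v+H$, $v\in V$, are disjoint. Then

$$\Gamma\subset V+H-H. \tag{13}$$

The function $\phi=\beta/g$ satisfies $|\phi|\le1$ on $S$. For $v\in V$,

$$\Big|\frac1{|H|}\sum_{h\in H}a_hE_S(\phi\chi_{v+h})\Big|=\beta|E_S\chi_v|\ge\beta\rho\ge2\beta^3.$$

Hence at least $\beta^3|H|$ elements of $v+H$ belong to $A=\{k:|E_S(\phi\chi_k)|\ge\beta^3\}$. By disjointness, $|A|\ge\beta^3|V||H|$.

By Lemma 3, at least $\beta^7|A|^2$ pairs from $A$ have their difference in $\Gamma(S,\beta^7)$. A difference arises from at most $|A|$ pairs, so $|\Gamma(S,\beta^7)|\ge\beta^{10}|V||H|$. Now (12) gives

$$|V|\le\beta^{-10}D^\gamma\le D^{2\gamma}. \tag{14}$$

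*Part 3: The responses of $H-H$ have low rank.* The Plünnecke–Ruzsa inequality (Tao and Vu 2006, Section 6.5) states that, for a finite nonempty subset $H$ of an abelian group, $|H-H|\le K|H|$ implies $|aH-bH|\le K^{a+b}|H|$. Thus $G_j=(j+1)H-H$ has at most $K^{j+2}|H|$ elements.

For $1\le j\le T$, let $P_j:\mathbb C^{G_{j-1}}\to\mathbb C^{G_j}$ be convolution with the impulse response $(a_h/|H|)_{h\in H}$. Its squared Frobenius norm is

$$|G_{j-1}|/|H|\le K^{T+1}\le D^\gamma.$$

Put $R=\lceil D^{2\gamma}\rceil$. Truncating the singular value decomposition gives $P_j=P_j'+P_j''$, with $\operatorname{rank}P_j'\le R$ and $\|P_j''\|\le D^{-\gamma/2}$. In the product, the ranks add while the errors multiply:

$$P_T\cdots P_1=\sum_{j=1}^TP_T\cdots P_{j+1}P_j'P_{j-1}''\cdots P_1''\ +\ P_T''\cdots P_1''.$$

The sum has rank at most $TR$, and the last term has norm at most $D^{-\gamma T/2}$.

Follow this product by the map $f\mapsto g^{-T}\sum_kf(k)\chi_k\in\mathbb C^S$, whose norm is at most $\beta^{-T}\sqrt{|S|M}\le D^2$. The composition sends the unit impulse at $k\in H-H$ exactly to $\chi_k$. All these $\chi_k$ therefore lie within

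$$\tau=D^{2-\gamma T/2}$$

of one subspace of dimension at most $TR$. Multiplication by $\chi_v$ is an isometry. By (13) and (14), all $\chi_k$ with $k\in\Gamma$ lie within $\tau$ of one subspace of dimension at most $|V|TR\le R_1=\lfloor D^{5\gamma}\rfloor$.

*Part 4: Choosing $B$.* We use greedy selection, as in DeVore *et al.* (2013). Pick $2R_1$ delays from $\Gamma$, each time taking the one whose response is farthest from the span of those already picked. If that distance vanishes, stop, since (10) then holds.

Otherwise the distances are nonincreasing, and their product equals the product of the $2R_1$ singular values of the matrix of picked responses. This matrix has norm at most $D$, and by Part 3 it is within $D\tau$ of a matrix of rank at most $R_1$. The last distance is therefore at most

$$(D\cdot D\tau)^{1/2}=D^{2-\gamma T/4}\le D^{-C}.$$

It bounds all remaining distances. Let $B$ consist of $0$ and the picked delays. Then (10) holds and $|B|\le2R_1+1\le D^\eta$. $\square$

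The three lemmas are versions of known results, due respectively to Dunagan and Vempala (2004), to Bourgain (2005), and to Balog and Szemerédi (1994) and Gowers (1998). We include proofs, since the algorithm uses the constructions.

**Lemma 2.** Every nonempty $S$ has a flat subset with at least $|S|/2$ bins.

*Proof:* Fix $\tau=F/(2|S|)$. In one pass, compute the leverages of the current set and delete all bins with $\ell(s)>\tau$. The leverages sum to at most $r$, so at most $r/\tau$ bins are deleted.

Let $G$ and $G'$ be the matrix $\Phi^*\Phi+\lambda I$ before and after the pass. Then $I-G^{-1/2}G'G^{-1/2}$ is positive semidefinite, and its trace is the total deleted leverage. If this is at most $\frac12$, then $G'\succeq G/2$. The new leverages are then at most $2\tau$, so the set is flat and we stop. Otherwise $\det G'\le e^{-1/2}\det G$.

Since $0\le\log\det(G/\lambda)\le r\Lambda$, there are at most $2r\Lambda+1\le3r\Lambda$ passes. They delete at most $3r^2\Lambda/\tau=|S|/2$ bins. $\square$

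**Lemma 3.** Suppose $|\phi|\le1$ on $S$, and $|E_S(\phi\chi_k)|\ge\alpha>0$ for all $k\in A$. Then at least $\alpha^2|A|^2/2$ pairs $(k,l)\in A^2$ have $k-l\in\Gamma(S,\alpha^2/2)$.

*Proof:* With suitable phases $a_k$,

$$\alpha^2|A|^2\le\Big|E_S\Big(\phi\sum_{k\in A}a_k\chi_k\Big)\Big|^2\le E_S\Big|\sum_{k\in A}a_k\chi_k\Big|^2\le\sum_{k,l\in A}|E_S\chi_{k-l}|.$$

Each term is at most one, and those below $\alpha^2/2$ contribute at most $\alpha^2|A|^2/2$. $\square$

**Lemma 4.** Let $A\subset\mathbb Z_M$ be nonempty, and put $\mu(x)=|A\cap(A+x)|$. If $\sum_x\mu(x)^2\ge|A|^3/K_0$, there is $H\subset A$ with

$$|H|\ge|A|/(3K_0),\qquad|H-H|\le2^{14}K_0^6|H|.$$

It can be found with an expected number $O(K_0^2)$ of FFTs of length $M$.

*Proof:* Draw $x$ as the difference of two independent uniform elements of $A$, and put $A_x=A\cap(A+x)$. The expected size of $A_x$ is at least $|A|/K_0$.

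Call $(b,b')\in A^2$ *rare* if $\mu(b-b')<|A|/(32K_0^2)$. A pair lies in $A_x^2$ for exactly $\mu(b-b')$ values of $x$, each of probability at most $1/|A|$. Hence

$$|A_x|^2-16\,\#\{\text{rare pairs in }A_x^2\}$$

has expectation at least $|A|^2/(2K_0^2)$. It never exceeds $|A|^2$, so it is at least $|A|^2/(4K_0^2)$ with probability at least $1/(4K_0^2)$. Draw until this happens. Then $|A_x|\ge|A|/(2K_0)$, and at most $1/16$ of the pairs in $A_x^2$ are rare.

Let $H$ consist of the elements of $A_x$ with at most $|A_x|/4$ rare partners in $A_x$. Then $|H|\ge3|A_x|/4\ge|A|/(3K_0)$. For $b,b'\in H$, at least $|A_x|/2$ elements $c\in A_x$ form a rare pair with neither. From $b-b'=(b-c)-(b'-c)$ we obtain at least

$$\frac{|A|}{4K_0}\Big(\frac{|A|}{32K_0^2}\Big)^2=\frac{|A|^3}{2^{12}K_0^5}$$

representations $b-b'=a_1-a_2-a_3+a_4$ with all $a_i\in A$. Thus $|H-H|\le2^{12}K_0^5|A|\le2^{14}K_0^6|H|$. Both $\mu$ and the numbers of rare partners are convolutions, which gives the cost. $\square$

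We now analyse one round, with the data scaled so that $\sigma=1$. Say that $X$ has *order $j$* on $(S,\Phi)$, with *size* $L$ and *error* $\Delta$, if for some delays and coefficients

$$\Big\|X-\sum_{i=0}^j(\Phi c_i)\chi_{k_i}\Big\|\le\Delta\ \text{ on }S,\qquad k_0=0,\qquad\sum_{i=0}^j\|c_i\|\le L. \tag{15}$$

This property is inherited by subsets of $S$.

**Theorem 5.** Let $S$ be a band from Theorem 1, with $r\le D^{\delta/5}$. Suppose (15) holds with $1\le j\le n$ and $L\le D^C$, and that

$$|\langle w+\xi,(I-\Pi)(\psi_a\chi_k)\rangle|\le\nu\qquad\text{for all }a,k. \tag{16}$$

For large $D$, after Steps 2 and 3, $X$ has order $j-1$ on $S$, with size $\sqrt DL$ and error $7n\sqrt r(\Delta+\nu+1)$.

*Proof:* Put $p_i=\Phi c_i$. For $h\in\mathcal W$, the product $p_ih$ is a combination of the new columns with coefficient norm $\|c_i\|\|h\|$. We use this only for $\|h\|\le\sqrt{|S|}$, which includes $h=\chi_0=1$. This gives the bound on the size in both cases below.

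*Case 1.* Suppose $k_i-k_l\in Z+\Gamma$ for some $i\ge1$ and some $l\ne i$, where $l=0$ is allowed. Let $h$ be the projection of $\chi_{k_i-k_l}$ on $\mathcal W$. By (10), $\|h-\chi_{k_i-k_l}\|\le D^{-C}$. Replace

$$p_i\chi_{k_i}+p_l\chi_{k_l}\qquad\text{by}\qquad(p_ih+p_l)\chi_{k_l}.$$

Since $|p_i(s)|\le\|c_i\|\le D^C$, the error increases by at most one. The order is now $j-1$.

*Case 2.* Suppose no such difference lies in $Z+\Gamma$. We show that all terms with $i\ge1$ are small.

Consider a full list of $\lceil1/\rho\rceil$ peaks. Their pairwise differences lie outside $\Gamma$, so the Gram matrix of their responses has norm at most $2|S|$. By flatness, $\|f\bar\psi_a\|^2\le F\|f\|^2/|S|$. Thus, for every $f\in\mathbb C^S$,

$$\sum_{z\text{ in the list}}|\langle f,\psi_a\chi_z\rangle|^2\le2F\|f\|^2.$$

With $\alpha=\sqrt{2F\rho}$, it follows that

$$\min_{z\text{ in the list}}|\langle f,\psi_a\chi_z\rangle|\le\alpha\|f\|. \tag{17}$$

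We have $r\alpha\le\sqrt{24\Lambda}\,D^{-\delta/10}$, so $12nr\alpha\le1$ for large $D$.

A delay $k\notin Z+\Gamma$ is never discarded. Hence every list is full, and the value of (9) at $k$ is at most its value at each peak in the corresponding list. Applying (17) to the orthonormal basis gives

$$|\langle v,\psi_a\chi_k\rangle|\le\sqrt r\,\alpha\|v\|\qquad\text{for }v\text{ in the range of }\Phi_S. \tag{18}$$

Put $X'=\sum_{i\ge1}p_i\chi_{k_i}$ and $q=(I-\Pi)X'$. By (15) and (16), the correlations (9) for $q$ and for $(I-\Pi)Y$ differ by at most $\Delta+\nu$. Apply (17) with $f=q$ to the list obtained from $(I-\Pi)Y$. For $k\notin Z+\Gamma$, this gives

$$|\langle q,\psi_a\chi_k\rangle|\le\alpha\|q\|+2(\Delta+\nu). \tag{19}$$

Number the terms so that $m=\|p_1\|=\max_{i\ge1}\|p_i\|$. Then $\|X'\|\le nm$. Suppose $m\ge1$. By (6) and $\lambda\|c_1\|^2\le1$, we can write $p_1=\sum_ab_a\psi_a$ with $\sum_a|b_a|\le\sqrt{2r}\,m$. Consider the identity

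$$m^2=\langle q,p_1\chi_{k_1}\rangle+\langle\Pi X',p_1\chi_{k_1}\rangle-\sum_{i\ge2}\langle p_i,p_1\chi_{k_1-k_i}\rangle.$$

All the delays $k_1$ and $k_1-k_i$ lie outside $Z+\Gamma$. Using (19) for the first term and (18) for the others,

$$m^2\le6nr\alpha\,m^2+3\sqrt r\,(\Delta+\nu)\,m.$$

Hence $m\le6\sqrt r(\Delta+\nu)$. Whether or not $m\ge1$, we conclude that $\|X'\|\le6n\sqrt r(\Delta+\nu+1)$. Setting $c_1,\dots,c_j$ to zero proves the claim. $\square$

For $0<\varepsilon\le1$, the parameters of the rounds are defined backwards:

$$C=n+1,\qquad\eta_n=\varepsilon/10,\qquad\delta_j=\delta(\eta_j,C),\qquad\eta_{j-1}=\delta_j/10\quad(j=n,\dots,1). \tag{20}$$

Round $j$ uses Theorem 1 with $\eta_j$.

**Theorem 6.** Fix $n$ and $0<\varepsilon\le1$. Assume (3)–(5) and $r\le D^{2\eta_0}$. For large $D$, the estimate after $n$ rounds satisfies

$$\|\hat X-X\|^2\le\sigma^2D^\varepsilon$$

with probability at least $1-D^{-2}$.

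*Proof:* The method commutes with positive scaling of $Y$, so take $\sigma=1$. Write $\eta=\eta_n$. Since $\eta_{j-1}\le\eta_j/20$, we have $\sum_{j<n}\eta_j\le\eta/19$. In particular, there are never more than $D^{2\eta}$ bands.

Suppose that $r\le D^{2\eta_{j-1}}=D^{\delta_j/5}$ before round $j$. Then

$$r|Z|\le r\big(1+r(r+1)\lceil D^{\delta_j}\rceil\big)\le D^{2\delta_j}\le D^{\eta_j}.$$

The new matrix thus has at most $r|Z||B|\le D^{2\eta_j}$ columns. By induction, the condition on $r$ in Theorem 5 holds in every round, whatever the data.

The vectors in (16) depend on the data, so we use a union bound. Condition on the sequence of random numbers used in Step 1, and break ties by a fixed rule. The data then affect the bands and matrices only through the sets $Z$. A run produces at most $nD^{2\eta}$ such sets, each with at most $D^\eta$ delays. There are therefore at most $(D+1)^{nD^{3\eta}}$ possible runs.

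For each run, collect the vectors $(I-\Pi)(\psi_a\chi_k)$ from all rounds and bands, together with orthonormal bases of the final ranges. These are at most $D^2$ vectors, each of norm at most one. By (4), the probability that any such vector $v$, from any run, has $|\langle\xi,v\rangle|>D^{2\eta}$ is at most

$$4D^2(D+1)^{nD^{3\eta}}\exp(-D^{4\eta}/4)\le D^{-2}.$$

Outside this event, (16) holds throughout with $\nu=D^{2\eta}+1$.

Initially, $X$ has order $n$, size $D$ and error $\Delta_0=0$. The size never exceeds $D^{1+n/2}\le D^C$. By Theorem 5, after round $j$ the order is $n-j$ on every band, with an error $\Delta_j$ satisfying

$$\Delta_j+\nu+1\le8nD^{\eta_{j-1}}(\Delta_{j-1}+\nu+1).$$

Thus $\Delta_n\le(8n)^nD^{\eta/19}(\nu+1)\le D^{3\eta}$.

Order zero means that $X$ is within $\Delta_n$ of the final range, whose dimension is at most $D^{2\eta}$. On each band,

$$\|\Pi Y-X\|\le\Delta_n+\|\Pi(w+\xi)\|\le D^{3\eta}+D^\eta\nu\le3D^{3\eta}.$$

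Summing squares over the bands gives $9D^{8\eta}\le D^\varepsilon$. $\square$

## 5. IMPLEMENTATION

The complete method needs $n$, $\varepsilon$ and $D$, but not $\sigma$. An upper bound on $n$ suffices, since coefficients may vanish.

**Algorithm 1.**

1. Compute the parameters (20). Start with the single part $\Omega$ and the given $\Phi$.
2. For $j=1,\dots,n$, split each part by repeated use of Parts 1 and 4 of the proof of Theorem 1, with parameter $\eta_j$. Carry out Steps 2 and 3 on each resulting band.
3. Return $\hat X=\Pi Y$ on each final band.

We count exact arithmetic operations, square roots, comparisons and random draws, with the $M$th roots of unity given.

**Theorem 7.** Under the assumptions of Theorem 6, the expected cost of Algorithm 1 is $O((|\Omega|+M)D^\varepsilon)$.

*Proof:* For any $f$, all $M$ numbers $\langle f,\chi_k\rangle$ are obtained by adding the bins of equal frequency and taking one FFT. Write $\eta=\varepsilon/10$. At the start of any round, $r\le D^{\eta/10}$. The work for one band is as follows.

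- Part 1 has $O(1)$ stages. Each uses $O(r\Lambda)$ passes of cost $O(|\Omega|r^2+r^3)$ in Lemma 2, and an expected number $O(D^{\eta})$ of FFTs.
- Part 4 has at most $D^\eta$ steps. Each orthogonalizes one vector, at cost $O(|\Omega|D^\eta)$, and updates all squared distances with one FFT.
- Step 2 uses at most $r(r+1)$ FFTs and $D^\eta$ scans of length $M$.
- Step 3 and the projections orthogonalize at most $D^{2\eta}$ vectors, at cost $O(|\Omega|D^{4\eta})$.

The sum is $O((|\Omega|+M)D^{4\eta})$. There are at most $nD^{2\eta}$ bands in all rounds together. $\square$

## 6. APPLICATION TO ECHO CANCELLATION

We first prove the main result.

**Corollary 8.** Fix $n$ and $0<\varepsilon\le1$. In (1), let $N\ge d$, and let $u$ be $N$-periodic or zero outside $0\le t\le N-d$. Given a large $D\ge\max(N,\|u\|\|\theta\|_1/\sigma)$, one can compute $\hat\theta\in\mathbb R^d$ at expected cost $O(ND^\varepsilon)$ such that $\mathcal E(\hat\theta)\le\sigma^2D^\varepsilon/N$ with probability at least $1-D^{-2}$.

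*Proof:* We may assume $u\ne0$. In both cases, (1) is a circular convolution of length $N$. The unitary discrete Fourier transform gives (3) with

$$M=N,\qquad\omega_s=s,\qquad\Phi=U/\|u\|,\qquad c_i=\|u\|\theta(k_i),$$

where $U$ is the transform of $u$. Run Algorithm 1 with $\varepsilon/2$, and let $\hat x$ be the real part of the inverse transform of $\hat X$.

Let $\mathcal U$ be the matrix with rows $\varphi(t)^T$, and let $\hat\theta$ minimize

$$\|\hat x-\mathcal U\vartheta\|^2+D^{-2}\|u\|^2\|\vartheta\|^2.$$

The normal equations are positive definite and Toeplitz. They are formed by FFT and solved in $O(d\log^2d)$ operations (Ammar and Gragg 1988). The penalty at $\vartheta=\theta$ is at most $\sigma^2$. Hence

$$\|\mathcal U(\hat\theta-\theta)\|\le2\|\hat x-\mathcal U\theta\|+\sigma\le3\sigma D^{\varepsilon/4},$$

which gives the claim for large $D$. $\square$

**Remark 9.** Three further models reduce to (3).

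*Several inputs and varying gains.* Suppose each echo comes from one of $q$ windowed or periodic inputs, with a gain that is a trigonometric polynomial of degree $p$ and period $N$. Since $\chi_k(s-j)$ is a constant multiple of $\chi_k(s)$, the columns of $\Phi$ can be taken as the scaled shifts $U_l(s-j)$, $|j|\le p$. Theorems 6 and 7 apply under (5), provided $q(2p+1)\le D^{2\eta_0}$.

*Records cut from a running signal.* Let $N\ge d$, and extend the input values occurring in (1) by zeros to period $M=4N$. Take $D\ge\max(M,\|u\|\|\theta\|_1/\sigma)$, with the norm over this period. For $N/4\le t_0\le3N/4$, multiply the output by $\cos^{2p}(\pi(t-t_0)/M)$. With $p=O(\log D)$, this taper is at most $1/D$ outside the record, so the missing data contribute only $\|w\|\le\sigma$. The taper is a gain of degree $p$, and it exceeds $\frac12$ on an interval of length proportional to $N/\sqrt p$. Using $O(\sqrt p)$ tapers, we obtain the noise-free output on the middle half of the record with total squared error $O(\sigma^2D^\varepsilon\sqrt{\log D})$, with probability at least $1-1/D$.

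*Real delays and arbitrary frequencies.* Let $X(s)=U(s)\sum_i\theta_ie^{-\mathrm i\tau_if_s}$, with known $U(s)$ and $f_s\in[0,2\pi)$, and real $\tau_i\in[0,d)$. Take $D\ge\max(|\Omega|,d,\|U\|\|\theta\|_1/\sigma)$ and $M=d$. Write $\tau_i=k_i+a_i$ and $f_s=(2\pi\omega_s+b_s)/d$, where $0\le a_i<1$ and $0\le b_s<2\pi$. Then

$$e^{-\mathrm i\tau_if_s}=\chi_{k_i}(s)\,e^{-\mathrm i(k_ib_s/d+a_if_s)}.$$

A Taylor polynomial of degree $O(\log D)$ in $b_s/2\pi$ and $f_s/2\pi$ approximates the last factor within $1/D$. Its coefficients have total modulus at most $e^{4\pi}$. Theorems 6 and 7 thus apply with $r=O(\log^2D)$, and with $D^2$ and $\varepsilon/2$ in place of $D$ and $\varepsilon$. This covers sparse Laguerre expansions from periodic data, where $f_s$ is the phase lag of the all-pass factor.

Finally, independent regressors permit far fewer than $d$ observations. Let $u\in\mathbb R^M$ be known, with $M\ge d$. Let $\mathcal U$ have the first $d$ circular shifts of $u$ as columns, and put $\Sigma=\mathcal U^T\mathcal U$. Every stationary covariance whose spectrum lies on the $M$-point frequency grid has this form.

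**Corollary 10.** Fix $n$ and $0<\varepsilon\le1$, and let $\Sigma$ be as above and positive definite. Suppose $y(t)=\varphi(t)^T\theta+e(t)$, where $\theta$ has at most $n$ active parameters and the $\varphi(t)\sim\mathcal N(0,\Sigma)$ are independent of each other and of $e$. Let $D\ge\max(M,N,\sqrt N\|u\|\|\theta\|_1/\sigma)$ be known and large, and let $N\ge D^\varepsilon$. At expected cost $O(NM\log^2D)$, one can compute $\hat\theta$ such that, with probability at least $1-1/D$,

$$(\hat\theta-\theta)^T\Sigma(\hat\theta-\theta)\le\sigma^2D^\varepsilon/N.$$

*Proof:* Draw independent $z_t'\sim\mathcal N(0,I_M)$ and put $z_t=z_t'+\mathcal U\Sigma^{-1}(\varphi(t)-\mathcal U^Tz_t')$. Then $z_t\sim\mathcal N(0,I_M)$ and $y(t)=z_t^Tx+e(t)$, where $x=\mathcal U\theta$. Divide the data into $L=\lceil2\log_2D\rceil$ batches of size $m=\lfloor N/L\rfloor$, and start from $\hat x=0$.

Given $\hat x$, put $v=x-\hat x$ and $s^2=\|v\|^2+\sigma^2$. On the next batch, $b_t=y(t)-z_t^T\hat x$ has distribution $\mathcal N(0,s^2)$. Moreover $z_t=b_tv/s^2+\zeta_t$, where the $\zeta_t$ are independent centered Gaussian vectors, independent of $b$, with covariance at most $I$. Therefore

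$$\hat x+\frac1m\sum_tb_tz_t=x+\Big(\frac{\|b\|^2}{ms^2}-1\Big)v+\frac1m\sum_tb_t\zeta_t.$$

By the chi-square tail bound, the factor in parentheses has modulus at most $\log D/\sqrt m\le1$, except with probability $D^{-2}$. Conditionally on such a $b$, the transform of the left side satisfies (3)–(5) with noise level $s\log D/\sqrt m$. Algorithm 1 with $\varepsilon/2$ gives a new real estimate with

$$\|\hat x_{\rm new}-x\|^2\le\kappa(\|\hat x-x\|^2+\sigma^2),\qquad\kappa=\frac{D^{\varepsilon/2}\log^2D}m\le\frac12.$$

After $L$ batches, the squared error is at most $2^{-L}\|x\|^2+2\kappa\sigma^2\le\sigma^2D^\varepsilon/N$, since $\|x\|\le D\sigma/\sqrt N$. The failure probability is at most $2LD^{-2}\le1/D$.

Take $\hat\theta=\Sigma^{-1}\mathcal U^T\hat x$. This projects $\hat x$ on the range of $\mathcal U$ and does not increase the error. The work consists of $O(N)$ FFTs and Toeplitz solves, and $L$ runs of Algorithm 1. $\square$

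For $M=O(d)$ and polynomial signal-to-noise ratio, $d^{o(1)}$ observations and $d^{1+o(1)}$ operations therefore suffice for an error that is small compared with $\sigma^2$, whatever the condition number of $\Sigma$.

## 7. CONCLUSIONS

We have considered FIR systems with a fixed number of active taps, observed through windowed or periodic data. When the record length and signal-to-noise ratio are polynomial in the filter length, the output error of exhaustive search can be attained within a subpolynomial factor in almost linear time, for every input spectrum. The reason is that any set of frequencies splits into few bands on which the delays that correlation cannot separate nearly span a small space.

The result is asymptotic. The recursion (20) leads to a threshold on $D$ that grows like a tower of exponentials in $n$, so the algorithm is not practical with these parameters. The proof leaves open whether $D^\varepsilon$ can be replaced by a power of $\log D$, and whether $n$ may grow as fast as $\log d$.
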